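# Risk of Penalized Least Squares and Greedy Selection under Arbitrary Designs: Covers by Seminorms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random-design regression with a bounded target and sub-Gaussian errors. We give a condition on a penalty, convex or not, under which every approximate penalized least squares fit satisfies a resolvability risk bound after truncation. The bound holds in expectation and has an exponential deviation form. Nothing is assumed about the input distribution, and the candidate functions may be unbounded. The condition covers the candidates by seminormed spaces and charges each space only for the Gaussian noise it can fit at the observed inputs. For seminorm penalties, with noise level comparable to the bound on the target, it is also necessary up to constants for the underlying uniform inequality. As consequences, a penalty of order $m\log(eM/m)$ is valid for all-subset and forward stepwise selection of $m$ terms from $M$, and the logarithms disappear from the risk of $\ell_1$-type penalties for libraries of finite metric dimension. The universal constants are large.

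## 1 Introduction

A penalized least squares fit is chosen by its behavior at the observed inputs and judged by its behavior at new ones. Huang [13], in work with Barron and Cheang, connects the two by a variable-complexity cover of the candidate functions on a doubled sample. The resulting Theorem 2.4 of [13] applies to every input distribution and to greedy algorithms. Its price is a discretization, which charges $\log n$ for each free coefficient.

This paper has three aims.

1. To obtain the conclusion of that theorem from a condition that involves neither discretization nor unobserved inputs.
2. To strengthen the conclusion to an exponential inequality that holds for all candidate functions at once.
3. To remove the resulting factors of $\log n$ from the bounds for subset selection, greedy selection and $\ell_1$ penalties.

### 1.1 Problem and setting

The pairs $(X_i,Y_i)_{i=1}^n$ are independent copies of $(X,Y)$, and $X$ has an arbitrary law $P$. Write $Y=f^*(X)+\epsilon$. We assume that, for some $B>0$ and $\sigma\ge0$,
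$$|f^*|\le B,\qquad \mathbb E[e^{t\epsilon}\mid X]\le e^{\sigma^2t^2/2}\quad(t\in\mathbb R). \tag{1.1}$$
The operator $T$ truncates to $[-B,B]$, and $\|\cdot\|$ is the $L_2(P)$ norm. In Euclidean expressions a function stands for its vector of values at $\underline X=(X_i)_{i=1}^n$. Thus $|f|^2=\sum_i f(X_i)^2=n\|f\|_n^2$. The letter $g$ denotes an independent standard Gaussian variable or vector. All suprema and estimators are assumed measurable.

As in [13], an estimator $\hat f\in\mathcal F$ has computational accuracy $A_f\ge0$ if
$$\|Y-\hat f\|_n^2+\frac{\operatorname{pen}(\hat f)}n\le \|Y-f\|_n^2+\frac{\operatorname{pen}(f)}n+A_f\qquad(f\in\mathcal F).\tag{1.2}$$
We seek penalties for which
$$\mathbb E\|T\hat f-f^*\|^2\le(1+\delta)\inf_{f\in\mathcal F}\Big\{\|f-f^*\|^2+\mathbb E\Big[\frac{\operatorname{pen}(f)}n+A_f\Big]+\frac{\mathrm{adjust}}n\Big\}.\tag{1.3}$$

### 1.2 The condition on penalties

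A *seminorm* will mean a seminorm on a linear subspace, extended by $+\infty$ outside it. For a seminorm $K$ on functions, define its *effective dimension* at noise level $\tau$ by
$$\mathrm{df}_\tau(K;\underline X)=\frac1{\tau^2}\,\mathbb E_g\sup_u\big\{2\tau\langle g,u\rangle-|u|^2-K(u)\big\}.$$
The supremum equals the squared length of the $K$-penalized fit to the pure noise $\tau g$. It is a Gaussian offset complexity [16], closely related to the statistical dimension [3]. If $K$ is zero on an $m$-dimensional space and infinite elsewhere, then $\mathrm{df}_\tau\le m$.

A *seminorm cover* is a countable nonrandom family of centers $\tilde f_\alpha$, seminorms $K_\alpha$, numbers $d_\alpha\ge0$ and codelengths $L_\alpha$ with $\sum_\alpha e^{-L_\alpha}\le1$. Our condition is
$$\operatorname{pen}(f)\ge\inf_\alpha\big\{K_\alpha(f-\tilde f_\alpha)+\gamma\,(d_\alpha+L_\alpha+1)\big\}\qquad(f\in\mathcal F).\tag{1.4}$$
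Here $\tau$ is a universal multiple of $B+\sigma$ and $\gamma=\tau^2/\delta$. Theorem 4 proves (1.3) with no adjustment when $d_\alpha\ge\mathrm{df}_\tau(K_\alpha;\underline X)$ for all $\alpha$. Otherwise the expected largest excess enters the adjustment.

### 1.3 Penalty classes and earlier work

The table compares orders of magnitude for bounded errors, with $B,\sigma,\delta$ and the metric dimension $d$ fixed. For unbounded sub-Gaussian errors, the multiplier $\gamma$ in these applications of [13] grows like $\log n$, while ours stays constant.

| Quantity | In [13] | Here |
|---|---|---|
| Penalty for $m$ terms out of $M$ | $m\log(eM/m)+m\log n$ | $m\log(eM/m)$ |
| Adjustment for an $\ell_1$ penalty tuned to a cover of size $m$ | $m\log(eM/m)$ | $m$ |
| Risk for bounded variation, metric dimension $d$ | $(\log n/n)^{(d+2)/(2d+2)}$ | $n^{-(d+2)/(2d+2)}$ |

**Penalties on the number of terms.** A penalty proportional to dimension plus codelength is classical in Gaussian fixed design [9]. The random-design versions in [6, 7] place conditions on the models and the input law. The distribution-free analyses in [8, 12, 13] pay $\log n$ per dimension. The remark after Theorem 5.3 of [13] raises the question of avoiding that cost for greedy fits, and Corollary 8 does so.

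For exact least squares on one linear space, Mourtada, Vaškevičius and Zhivotovskiy [18] remove the logarithm in expectation. They obtain leading constant one and need only a conditional second moment. Their deviation bound uses a different estimator and contains the dimension times a logarithm. A bound in expectation for each model does not control selection among exponentially many. For distribution-free bounds with other estimators, see [21, 23].

**Penalties on the $\ell_1$ norm.** Gains from correlated libraries are studied for fixed design in [10, 25]. On a bounded convex hull of known radius, the rate without logarithms follows from entropy bounds of Ball–Pajor type [5]. Corollary 7 adapts to the radius and allows unpenalized terms that are unbounded.

**General penalties.** Bounds through local or offset complexities of unbounded classes, as in [14, 16], assume a small-ball or lower isometry property. Theorem 4 shows that, within a seminorm cover, truncation supplies the needed comparison of norms for every $P$. We know of no earlier uniform inequality of this kind.

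### 1.4 Summary of the analysis

We replace the net by a random perturbation, as in PAC-Bayesian work on least squares [4, 19]. The perturbation is Gaussian at most sample points. At the others its conditional law is log-concave and is built from the seminorm, in analogy with the Wills functional [17, 26]. Shifting this law by a candidate function costs little relative entropy.

The main step is to show that the perturbation has a small penalized fit at the non-Gaussian points. We prove this by a leave-one-out inequality. The forward and backward martingale argument of [1] then turns it into an exponential bound, which can be summed over the cover.

### 1.5 Layout

Section 2 proves the general theorem from three lemmas. Sections 3 and 4 treat $\ell_1$ penalties and subset selection. Section 5 gives examples, and the Appendix proves the three lemmas.

## 2 General Risk Bounds

### 2.1 Three lemmas

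For $S\subset[n]=\{1,\dots,n\}$, write $\langle\cdot,\cdot\rangle_S$ and $|\cdot|_S$ for the inner product and norm over the coordinates in $S$. For a seminorm $\kappa$ on $\mathbb R^n$, let $\kappa^\circ=\{w:\langle w,v\rangle\le\kappa(v)\text{ for all }v\}$. Convex duality gives
$$D_\kappa(z):=\sup_v\{2\langle z,v\rangle-|v|^2-\kappa(v)\}=\operatorname{dist}(z,\tfrac12\kappa^\circ)^2.\tag{2.1}$$
Hence $D_\kappa$ is convex, $\sqrt{D_\kappa}$ is 1-Lipschitz, and $D_\kappa(tz)\le D_\kappa(z)$ for $0\le t\le1$. The same facts hold when the first two terms involve only an orthogonal projection of $v$, by passing to the quotient seminorm.

The first lemma passes from the full sample to its subsets.

**Lemma 1.** *There is a universal $c_0\in(0,1/2]$ with the following property. If $k\ge1$ and $\mathbb ED_\kappa(g)\le k$, then every orthogonal projection $\Pi$ satisfies*
$$\mathbb E\sup_v\{2\langle g,\Pi v\rangle-|\Pi v|^2-\kappa(v)/c_0\}\le4k/c_0^2 .$$

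The second lemma is the core of the paper. Its hypothesis is
$$\mathbb E\sup_v\{2\langle g,v\rangle_S-|v|_S^2-\kappa(v)\}\le k\qquad\text{for all }S\subset[n].\tag{2.2}$$

**Lemma 2.** *There is a universal $\theta\in(0,1/4]$ with the following property. Let $n\ge1/\theta$ and $r=\lfloor\theta n\rfloor$, and let $\kappa$ satisfy (2.2) with $k\ge3$. Let $\chi_1,\dots,\chi_n:\mathbb R\to\mathbb R$ vanish at zero and have supremum norms and Lipschitz constants at most $1/80$. Draw a uniform $r$-subset $J\subset[n]$ and independent fair signs $\xi_i$, and put $J_\pm=\{i\in J:\xi_i=\pm1\}$. Then*
$$G=\sup_v\Big\{\sum_{i\in J}\xi_i\chi_i(v_i)-|v|^2_{[n]\setminus J_+}-\kappa(v)\Big\}\qquad\text{satisfies}\qquad \mathbb Ee^{G/40}\le e^{6k/40}.$$

The coordinates in $J_+$ will be the unobserved inputs. No quadratic term restrains $v$ there.

**Lemma 3.** *If $z$ has independent coordinates with $\mathbb Ee^{tz_i}\le e^{t^2/50}$ for all $t$, then $\log\mathbb Ee^{D_\kappa(z)/20}\le\mathbb ED_\kappa(g)/18$.*

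### 2.2 The general theorem

**Theorem 4.** *There is a universal constant $C$ for which the following holds. Assume (1.1), and let $0<\delta\le1$, $\tau\ge C(B+\sigma)$ and $\gamma=\tau^2/\delta$. Suppose the penalty satisfies (1.4) for some seminorm cover. Put*
$$\Delta(\underline X)=\gamma\sup_\alpha\big(\mathrm{df}_\tau(K_\alpha;\underline X)-d_\alpha\big)_+,\qquad \mathrm{adjust}=\mathbb E\Delta(\underline X),$$
$$W=\sup_{f\in\mathcal F}\Big\{\frac{n\|Tf-f^*\|^2}{1+\delta}-\big(|Y-f|^2-|Y-f^*|^2\big)-\operatorname{pen}(f)\Big\}.$$
*Then there is a random variable $\mathrm{Adjust}\ge0$, with mean $\mathrm{adjust}$, such that*
$$\mathbb E\exp\{(W-\mathrm{Adjust})/\gamma\}\le1.\tag{2.3}$$
*Every estimator satisfying (1.2) obeys (1.3). Also, for each fixed $f\in\mathcal F$ and $x>0$, with probability at least $1-2e^{-x}$,*
$$\|T\hat f-f^*\|^2\le(1+\delta)\Big\{(1+\delta)\|f-f^*\|_n^2+A_f+\frac{\operatorname{pen}(f)+\mathrm{Adjust}+2\gamma x}{n}\Big\}.\tag{2.4}$$

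**Remarks.**

1. Taking $\epsilon=0$ gives a statement about the design alone. When $\mathrm{adjust}=0$, with probability at least $1-e^{-x}$ all $f\in\mathcal F$ satisfy
$$\|Tf-f^*\|^2\le(1+\delta)\big\{\|f-f^*\|_n^2+(\operatorname{pen}(f)+\gamma x)/n\big\}.$$

2. The Bernstein errors of [13] satisfy $\mathbb P(|\epsilon|>t\mid X)\le2e^{-t/\nu}$ for some $\nu$. For these the theorem's conclusions (2.3) and (1.3) hold with $\sigma=2\nu\log(en)$ and with $\mathrm{adjust}$ increased by a universal multiple of $\nu^2/\delta$. Then $\gamma$ has order $\log^2n$, as it does in Corollary 2.6 of [13]. We verify this at the end of the proof.

**Proof.** *Decomposition.* Put $u=f-f^*$ and
$$\psi(x,t)=\frac{\big(T(f^*(x)+t)-f^*(x)\big)^2}{1+\delta}.$$
Then $0\le\psi\le\min\{4B^2,\,t^2/(1+\delta)\}$, and $\psi$ is $4B$-Lipschitz in $t$. Write $\psi_u(x)=\psi(x,u(x))$, and let $P_n$ be the empirical law.

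Define the seminorm $K'_\alpha(u)=\inf_{t\in\mathbb R}K_\alpha\big(u-t(\tilde f_\alpha-f^*)\big)$. It satisfies $K'_\alpha(f-f^*)\le K_\alpha(f-\tilde f_\alpha)$. Let $a_\alpha=\frac\gamma2(d_\alpha+L_\alpha+1)$. Since $1-1/(1+\delta)\ge\delta/2$, we have $W\le W_1+W_2$, where
$$W_1=\sup_{\alpha,u}\{n(P-P_n)\psi_u-\tfrac\delta4|u|^2-\tfrac12K'_\alpha(u)-a_\alpha\},$$
$$W_2=\sup_{\alpha,u}\{2\langle\epsilon,u\rangle-\tfrac\delta4|u|^2-\tfrac12K'_\alpha(u)-a_\alpha\}.$$

*Scaling.* Set $\tau_1=c_0\tau/16$, $\gamma_1=\tau_1^2/\delta$ and $s=2\tau_1/\delta$. For $u=sv$,
$$\tfrac\delta4|u|^2+\tfrac12K'_\alpha(u)=\gamma_1\{|v|^2+K'_\alpha(v)/\tau_1\}.$$
Given inputs $\underline x$, let $\kappa_\alpha$ be the seminorm on $\mathbb R^n$ obtained by taking the infimum of $K'_\alpha/\tau_1$ over functions with prescribed values at $\underline x$. It satisfies (2.2) with
$$k_\alpha(\underline x)=5c_0^{-2}\big(1+\mathrm{df}_\tau(K_\alpha;\underline x)\big).$$
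To see this, split $\mathbb R^S$ into the span of the restriction of $\tilde f_\alpha-f^*$ and its orthogonal complement. The first part contributes at most 1 to (2.2). On the second, apply Lemma 1 to the seminorm induced by $K_\alpha/\tau$, using $\tau_1\le c_0\tau$.

Our choices give $80\gamma_1\le\gamma$ and
$$a_\alpha+\tfrac12\Delta(\underline x)\ge\gamma_1\big(6k_\alpha(\underline x)+40L_\alpha\big).$$
Suppose random variables $G_\alpha$ satisfy $\mathbb Ee^{G_\alpha/40}\le e^{6k_\alpha(\underline x)/40}$, and let $W'=\sup_\alpha(\gamma_1G_\alpha-a_\alpha)$. Bounding a supremum by a sum shows that $\exp\{(W'-\Delta(\underline x)/2)/(40\gamma_1)\}$ has mean at most $\sum_\alpha e^{-L_\alpha}\le1$. By Jensen's inequality,
$$\mathbb E\exp\{(2W'-\Delta(\underline x))/\gamma\}\le1.\tag{2.5}$$

*The noise term.* Given $\underline X$, the variable $W_2$ has the form $W'$ with $G_\alpha=D_{\kappa_\alpha}(2\epsilon/\tau_1)$. For large $C$ we have $\tau_1\ge10\sigma$, so Lemma 3 applies. Thus (2.5) holds for $W_2$.

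*The design term.* If $n<1/\theta$, then $W_1\le4B^2/\theta-\gamma/2\le0$ for large $C$. In that case set $\bar\Delta=\Delta(\underline X)$.

Otherwise draw $J,\xi$ as in Lemma 2 and an independent copy $\underline X'$ of the inputs. Let $Z_i=X_i'$ for $i\in J_+$, and $Z_i=X_i$ for all other $i$. Then $\underline Z$ has law $P^n$ and is independent of $(J,\xi)$. For each $u$,
$$n(P-P_n)\psi_u=\mathbb E\Big[\frac{2n}r\sum_{i\in J}\xi_i\psi_u(Z_i)\,\Big|\,\underline X\Big],\qquad |u|^2\ge\sum_{i\notin J_+}u(Z_i)^2 .$$
Therefore $W_1\le\mathbb E[W'\mid\underline X]$. Here $W'$ is formed from the variables $G_\alpha$ of Lemma 2, with $\kappa_\alpha$ computed at $\underline Z$ and
$$\chi_i(t)=\frac{2n}{r\gamma_1}\,\psi(Z_i,st).$$
Since $n/r\le2/\theta$, these functions meet the requirements of the lemma once $\tau_1\ge2560B/\theta$. Apply (2.5) conditionally on $\underline Z$, and put $\bar\Delta=\mathbb E[\Delta(\underline Z)\mid\underline X]$. Jensen's inequality gives
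$$\mathbb E\exp\{(2W_1-\bar\Delta)/\gamma\}\le1 .$$

*Conclusion.* The Cauchy–Schwarz inequality now gives (2.3), with $\mathrm{Adjust}=(\Delta(\underline X)+\bar\Delta)/2$. By the definition of $W$ and (1.2), every $f\in\mathcal F$ satisfies
$$\frac{n\|T\hat f-f^*\|^2}{1+\delta}\le|f-f^*|^2-2\langle\epsilon,f-f^*\rangle+\operatorname{pen}(f)+nA_f+W .$$
Since $\mathbb EW\le\mathrm{adjust}$, taking expectations proves (1.3). For (2.4), Chernoff's bound shows that each of
$$W\le\mathrm{Adjust}+\gamma x,\qquad -2\langle\epsilon,f-f^*\rangle\le\delta|f-f^*|^2+2\sigma^2x/\delta$$
fails with probability at most $e^{-x}$, and $2\sigma^2/\delta\le\gamma$.

For Remark 2, let $\epsilon'_i$ be $\epsilon_i1\{|\epsilon_i|\le2\nu\log(en)\}$ centered given $X_i$, and let $\epsilon''=\epsilon-\epsilon'$. Then $\epsilon'$ satisfies (1.1) with the stated $\sigma$, and $\mathbb E|\epsilon''|^2$ is at most a universal multiple of $\nu^2$. In the noise term use $D_\kappa(z'+z'')\le2D_\kappa(z')+2|z''|^2$. Lemma 3 accommodates the factor 2, and the remainder adds $8|\epsilon''|^2/\delta$ to $\mathrm{Adjust}$. ∎

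### 2.3 Necessity for seminorm penalties

A bound on $\mathbb EW$ is the property from which [13, Section 2.2] derives its risk bounds. For seminorms, the effective dimension determines this property for each input law separately.

**Corollary 5.** *Let $\operatorname{pen}=K$ be a seminorm and $\mathcal F$ its domain. Fix $P$, $B$ and $\sigma>0$, and take $\tau,\gamma$ as in Theorem 4. With the supremum over targets and errors satisfying (1.1),*
$$\sigma^2\,\mathbb E\,\mathrm{df}_\sigma(K;\underline X)\ \le\ \sup\mathbb EW\ \le\ \gamma\big(1+\mathbb E\,\mathrm{df}_\tau(K;\underline X)\big).$$

**Remark.** Suppose $\sigma$ is comparable to $B$ and $\delta$ is fixed. Then, apart from the additive 1, the two sides differ only by a constant factor and a constant rescaling of $K$.

**Proof.** For the upper bound, apply Theorem 4 to $K+\gamma$ with a single index and $\tilde f_\alpha=0$, $d_\alpha=L_\alpha=0$. For the lower bound, take $f^*=0$ and $\epsilon=\sigma g$, and discard the nonnegative first term in $W$. ∎

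## 3 Risk Bounds for $\ell_1$ Penalties

Let $\mathcal H$ be a library and $\mathcal S$ a linear space of dimension $m_0\ge0$. The members of $\mathcal S$ are unpenalized and may be unbounded. The candidates are the finite sums $f=f_0+\sum_h\beta_hh$ with $f_0\in\mathcal S$, and $\|f\|_1$ is the infimum of $\sum_h|\beta_h|$ over such representations. We consider two assumptions, each required at every design of $n$ points.

**(F)** The library has $M$ members. Each is within $\|\cdot\|_n$-distance $\varepsilon>0$ of a common subspace of dimension at most $m$, where $1\le m\le M$. The subspace may depend on the design.

**(D)** For constants $b>0$ and $d\ge1$, and all $0<\varepsilon\le b$, the library is covered by at most $(b/\varepsilon)^d$ balls of $\|\cdot\|_n$-radius $\varepsilon$.

Under (D), put $\lambda_0=12\tau b\sqrt{(d+1)/n}$.

**Lemma 6.** *Let $K=n\lambda\|\cdot\|_1$.*

1. *Under (F), if $\lambda\ge\tau\varepsilon\sqrt{8\log(eM/m)/n}$, then $\mathrm{df}_\tau(K;\underline X)\le m_0+3m$.*
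2. *Under (D), if $\lambda\ge2^{-j}\lambda_0$ for an integer $j\ge0$, then $\mathrm{df}_\tau(K;\underline X)\le m_0+4\cdot2^{jd}$.*

**Proof.** We bound the Gaussian measure of an intersection of slabs, as in [11]. Let $E\subset\mathbb R^n$ be a subspace containing the evaluations of $\mathcal S$, and let $\Pi$ project onto $E^\perp$. Put
$$\mathcal C=\{w:|\langle w,\Pi h\rangle|\le n\lambda/(2\tau)\text{ for all }h\in\mathcal H\}.$$
If $\kappa$ is induced by $K/\tau$, then $\Pi\mathcal C\subset\frac12\kappa^\circ$. So (2.1) gives $\mathrm{df}_\tau\le\dim E+\mathbb E\operatorname{dist}(g,\mathcal C)^2$.

Suppose $\mathcal C$ contains $\bigcap_i\{w:|\langle w,v_i\rangle|\le t_i\}$, where $|v_i|\le1$ and $t_i\ge1$. For scalar $g$ and $t\ge1$ we have $-\log\mathbb P(|g|\le t)\le2e^{-t^2/2}$. Fact (d) of the Appendix then yields
$$\mathrm{df}_\tau\le\dim E+4\sum_ie^{-t_i^2/2}.\tag{3.1}$$

Under (F), let $E$ be the sum of $\mathcal S$ and the given subspace. Use the $M$ vectors $\Pi h/(\varepsilon\sqrt n)$ with $t_i^2=2\log(eM/m)$. The last term of (3.1) is $4m/e$, which proves the first claim.

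Under (D), let $N_l$ be the set of centers of a minimal cover of radius $2^{-l}b$. Let $E$ be spanned by $\mathcal S$ and $N_j$. For $l\ge1$, join each point of $N_{j+l}$ to a nearest point of $N_{j+l-1}$. This gives at most $2^{(j+l)d}$ difference vectors, each of length at most $3\cdot2^{-j-l}b\sqrt n$. Project them by $\Pi$, divide by this length bound, and assign the threshold $t=\sqrt{2l(d+1)}$.

Every $h$ is a limit of net points, and every net point of level above $j$ is joined to $N_j$ by a chain. So any $w$ lying in all the slabs satisfies
$$|\langle w,\Pi h\rangle|\le3\cdot2^{-j}b\sqrt{2n(d+1)}\sum_{l\ge1}2^{-l}\sqrt l\le6\cdot2^{-j}b\sqrt{n(d+1)}\le\frac{n\lambda}{2\tau}.$$
The sum in (3.1) is at most $2^{jd}/(e-1)$, and $\dim E\le m_0+2^{jd}$. ∎

**Corollary 7.** *Assume (1.1), and take $\delta,\tau,\gamma$ as in Theorem 4.*

1. *Under (F), let $\operatorname{pen}(f)=n\lambda\|f\|_1$ with $\lambda\ge\tau\varepsilon\sqrt{8\log(eM/m)/n}$. Then (1.3) holds with $\mathrm{adjust}=\gamma(m_0+3m+1)$.*
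2. *Under (D), let $\operatorname{pen}(f)=n\lambda\|f\|_1$ with $\lambda\ge2^{-j}\lambda_0$ for an integer $j\ge0$. Then (1.3) holds with $\mathrm{adjust}=\gamma(m_0+5\cdot2^{jd})$.*
3. *Under (D), let*
$$\operatorname{pen}(f)/n=8(\gamma/n)^{1/(d+1)}(\lambda_0\|f\|_1)^{d/(d+1)}.$$
*Then (1.3) holds with $\mathrm{adjust}=\gamma(m_0+7)$.*

**Remark.** The third penalty is not convex. With the other constants fixed, it gives risk of order
$$\inf_f\big\{\|f-f^*\|^2+n^{-(d+2)/(2d+2)}\|f\|_1^{d/(d+1)}\big\}+(m_0+1)/n.$$
This is the bound of [13, Corollary 4.3(2)] with its logarithms removed. The first two parts also apply to the $\ell_1$-penalized greedy pursuit of [13], through $A_f$.

**Proof.** Adding a constant to a penalty does not change (1.2). So parts 1 and 2 follow from Lemma 6 and Theorem 4 with a single seminorm.

For part 3, use zero centers and, for $j\ge0$,
$$K_j=n2^{-j}\lambda_0\|\cdot\|_1,\qquad d_j=m_0+4\cdot2^{jd},\qquad L_j=(j+1)\log2.$$
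Put $t=(n\lambda_0\|f\|_1/\gamma)^{1/(d+1)}$. The expression in (1.4) is at most $\gamma(2^{-j}t^{d+1}+m_0+6\cdot2^{jd})$. If $t<1$, choose $j=0$. Otherwise choose $j$ with $2^j\le t<2^{j+1}$. In both cases the expression is at most $\gamma(8t^d+m_0+7)$. ∎

## 4 Risk Bounds for Subset Selection

No boundedness or covering assumption is made on the functions in this section.

**Corollary 8.** *Assume (1.1), and take $\delta,\gamma$ as in Theorem 4.*

1. *Let $\mathcal F$ be a countable union of finite-dimensional linear spaces $\mathcal F_\alpha$, with $\sum_\alpha e^{-L_\alpha}\le1$. Then (1.3) and (2.4) hold, with zero adjustment, for*
$$\operatorname{pen}(f)=\gamma\inf\{\dim\mathcal F_\alpha+L_\alpha+1:f\in\mathcal F_\alpha\}.$$

2. *Let $\mathcal H$ consist of $M$ functions. For $1\le m\le M$, let $\hat f_m$ be any data-dependent linear combination of at most $m$ of them. Let $\hat m$ minimize $|Y-\hat f_m|^2+4\gamma m\log(eM/m)$. Then*
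$$\mathbb E\|T\hat f_{\hat m}-f^*\|^2\le(1+\delta)\min_m\Big\{\mathbb E\big[\|Y-\hat f_m\|_n^2-\|Y-f^*\|_n^2\big]+\frac{4\gamma m\log(eM/m)}n\Big\}.\tag{4.1}$$
*For all-subset selection, the expectation on the right is at most $\|f-f^*\|^2$ for every $m$-term $f$. For forward stepwise selection with $\mathcal H\subset L_2(P)$, it is at most*
$$\inf_\beta\Big\{\Big\|\sum_h\beta_hh-f^*\Big\|^2+\frac4m\Big(\sum_h|\beta_h|\,\|h\|\Big)^2\Big\}.$$

**Remark.** This removes the term $m\log n$ from Theorems 5.2 and 5.3 of [13]. For example, let $M$ have order $\sqrt n$ and let $f^*=\sum_h\beta_hh$ with $\sum_h|\beta_h|\|h\|$ bounded. Then stepwise selection has risk $O(n^{-1/2})$ for every input law.

**Proof.** For part 1, take zero centers and $d_\alpha=\dim\mathcal F_\alpha$, and let $K_\alpha$ be zero on $\mathcal F_\alpha$ and infinite elsewhere.

For part 2, use the spans of the subsets of size $m\ge1$, with codelengths $\log\binom Mm+m\log2$. We have
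$$m+\log\binom Mm+m\log2+1\le4m\log(eM/m).$$
Hence, for each fixed $m$,
$$\frac{n\|T\hat f_{\hat m}-f^*\|^2}{1+\delta}\le|Y-\hat f_m|^2-|Y-f^*|^2+4\gamma m\log(eM/m)+W,$$
and $\mathbb EW\le0$. This proves (4.1), and the all-subset claim is immediate.

For stepwise selection, [13, Lemma 3.1] with $\lambda=0$ gives, for every data set and every $\beta$,
$$\|Y-\hat f_m\|_n^2\le\Big\|Y-\sum_h\beta_hh\Big\|_n^2+\frac4m\Big(\sum_h|\beta_h|\,\|h\|_n\Big)^2.$$
Take expectations and use $\mathbb E\|h\|_n\|h'\|_n\le\|h\|\|h'\|$. ∎

## 5 Examples

### 5.1 Piecewise polynomials

On $[0,1]^p$, let $\mathcal F_j$ consist of the functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$. With $L_j=(j+1)\log2$, condition (1.4) holds for the penalty $3\gamma\dim\mathcal F_j$, which has the form of Mallows' $C_p$.

A target in a Hölder ball of order $s\le\ell+1$ is uniformly approximated from $\mathcal F_j$ to within $O(2^{-js})$. By (2.4), the truncated exact minimizer has squared $L_2(P)$ error $O(n^{-2s/(2s+p)}+x/n)$ with probability at least $1-2e^{-x}$. The procedure does not use $s$, and the constant does not depend on $P$, which may be singular.

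### 5.2 A cone with small effective dimension and large risk

The seminorms in the cover cannot be replaced by arbitrary homogeneous functions. Let $n\ge2$, let $P$ be uniform on $\{1,\dots,2n\}$, and let $\mathcal F$ be the cone of functions $f(x)=t\,n^x1_E(x)$, where $t\in\mathbb R$ and $E$ is any subset.

For each observed point $x$, let $g_x$ be the standardized sum of the $g_i$ with $X_i=x$. The largest observed point of $E$ dominates the others, and summing a geometric series gives $|\langle g,f\rangle|\le3|f|\max_x|g_x|$. Thus the analogue of $\mathrm{df}_\tau$ for this cone is $O(\log n)$ at every design.

Now take $Y=f^*=0$. The function $Bn^x1\{x\text{ is unobserved}\}$ is a least squares fit in $\mathcal F$, and its truncation has squared error at least $B^2/2$.

### 5.3 Concluding comments

The constant $C$ produced by the proof is far too large to guide numerical tuning, whereas the constants of [13] are explicit and moderate. Our covers must also be nonrandom, although their effective dimensions may be bounded with design-dependent nets, as in Lemma 6. For this reason Theorem 4 does not include every penalty admitted by [13]. In particular it does not treat weights that depend on the future inputs.

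## 6 Appendix: Lemmas for Section 2

We use Prékopa's theorem that marginals of log-concave densities are log-concave. We also use the entropy inequality $\mathbb E_{Q'}F\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^F$ and the following published facts.

**(a)** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$. Moreover $\log\mathbb Ee^{sF(g)^2}\le s\,\mathbb EF(g)^2/(1-2s)$ for $0\le s<1/2$ [2].

**(b)** Let $\varphi_i$ be $c$-Lipschitz with $\varphi_i(0)=0$, let $\Phi$ be convex and nondecreasing, and let $H$ be arbitrary. Then
$$\mathbb E\Phi\Big(\sup_w\Big\{\sum_i\xi_i\varphi_i(w_i)-H(w)\Big\}\Big)\le\mathbb E\Phi\Big(\sup_w\{c\langle\xi,w\rangle-H(w)\}\Big).$$
This is the one-coordinate inequality in the proof of [15, Theorem 4.12], applied to each coordinate in turn.

**(c)** Let $\mathcal B\subset\mathbb R^n$ be compact, convex and symmetric, with width $\mathsf w(\mathcal B)=\mathbb E\sup_{v\in\mathcal B}\langle g,v\rangle$. For each integer $m\ge1$ there is a subspace $H$ of codimension at most $m$ such that $|v|\le C'\mathsf w(\mathcal B)/\sqrt m$ on $\mathcal B\cap H$. The constant $C'$ is universal [20].

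**(d)** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [22]. Every closed set $\mathcal C$ satisfies $\mathbb E\operatorname{dist}(g,\mathcal C)^2\le2\log(1/\mathbb P(g\in\mathcal C))$ [24].

### 6.1 Proof of Lemma 1

Let $\mathcal B=\{v:\kappa(v)\le k,\ |v|^2\le k\}$. The hypothesis gives $\mathsf w(\mathcal B)\le3k/2$. By (c) there is a subspace $H$, of codimension $m=O(k)$, such that $|v|\le\sqrt k/2$ on $\mathcal B\cap H$. By scaling, every $v\in H$ with $\kappa(v)\le k$ lies in $\mathcal B$.

Let $\mathcal G_\rho=\{v:\kappa(v)\le k,\ |\Pi v|^2\le k,\ |v|\le\rho\}$. A volume comparison in $\mathbb R^n/H$ gives a set of at most $5^m$ points $v_0\in\mathcal G_\rho$ such that each $v\in\mathcal G_\rho$ can be written
$$v=v_0+v'/2+h,\qquad v'\in\mathcal G_\rho,\quad h\in H.$$
Here $\kappa(h)\le5k/2$, so $h\in\frac52\mathcal B$. Projection does not increase width. Therefore
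$$\mathsf w(\Pi\mathcal G_\rho)\le\sqrt{2km\log5}+\tfrac12\mathsf w(\Pi\mathcal G_\rho)+\tfrac{15}4k.$$
Letting $\rho\to\infty$ gives $\mathsf w(\Pi\mathcal G_\infty)\le C''k$ for a universal $C''\ge1$.

Put $c_0=1/(4C'')$. By Markov's inequality, with probability at least $1/2$ we have $2c_0\langle g,\Pi v\rangle\le k$ on all of $\mathcal G_\infty$. Any $v$ with $\kappa(v)<\infty$ lies in $t\mathcal G_\infty$ for $t=\max\{1,(|\Pi v|^2+\kappa(v))/k\}$. So on this event
$$F(g)^2:=\sup_v\{2c_0\langle g,\Pi v\rangle-|\Pi v|^2-\kappa(v)\}\le k.$$
The function $F\ge0$ is $c_0$-Lipschitz and has a median at most $\sqrt k$. By (a), $\mathbb EF^2\le(\sqrt k+c_0)^2+c_0^2\le4k$. Replace $v$ by $c_0v$ to finish. ∎

### 6.2 Proof of Lemma 3

Let $\phi$ be the standard normal density. For $t\ge0$ and scalar $g$, the sub-Gaussian tail bound gives
$$\mathbb E(z_i-t)_+\le\frac{\sqrt{2\pi}}5\,\mathbb P(g>5t)\le\frac\pi5\phi(5t)\le\frac45\,\mathbb E[g1\{g>5t\}]\le\mathbb E(g-t)_+ .$$
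The same holds for $-z_i$, and $\mathbb Ez_i=0$. So $z_i$ is dominated by $g$ in convex order. Replace the coordinates of $z$ by Gaussians one at a time in the convex function $e^{D_\kappa/20}$. Then apply (a) with $s=1/20$. ∎

### 6.3 An inequality on the line

**Lemma 9.** *Let $\zeta$ be a positive $C^1$ probability density on $\mathbb R$. Suppose that $\rho=-\zeta'/\zeta$ and $q(t)=t-\rho(t)$ are both nondecreasing. Then, for a universal $C_1\ge50$,*
$$\min\Big\{1,\int t^2\zeta(t)\,dt-1\Big\}\le C_1\,\mathbb E[q(g)^2+g\,q(g)].$$

**Proof.** The function $q$ is Lipschitz with $0\le q'\le1$. The expectation on the right equals $a:=\mathbb E[q(g)^2+q'(g)]$. If $\rho(2)<1$ or $\rho(-2)>-1$, then $a\ge\mathbb P(g>2)>1/50$, and the claim follows.

Otherwise $\zeta$ decays at least at unit exponential rate outside $[-2,2]$, so $\max\zeta\ge1/6$. Let $t_0$ be a mode. By log-concavity, the ratio $\int_t^\infty\zeta/\zeta(t)$ is nonincreasing, so it is at most 6 for $t\ge t_0$. The same holds for the left tail. For locally Lipschitz $f\in L_2(\zeta)$ with $f(t_0)=0$, Tonelli's theorem gives $\int f^2\zeta\le12\int|ff'|\zeta$. By Cauchy–Schwarz, every locally Lipschitz $f\in L_2(\zeta)$ satisfies
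$$\operatorname{Var}_\zeta f\le144\int(f')^2\zeta.\tag{6.1}$$

Apply (6.1) to $f=\sqrt{\phi/\zeta}$, for which $f'=-qf/2$. We obtain $1-(\int\sqrt{\phi\zeta})^2\le36a$, and hence $\int(\sqrt\zeta-\sqrt\phi)^2\le72a$. So $\int h\zeta\le2\int h\phi+144a$ whenever $0\le h\le1$. In particular,
$$\int q'\zeta\le146a,\qquad\int\min(1,q^2)\zeta\le146a .$$
A second use of (6.1) gives $\operatorname{Var}_\zeta q\le144\cdot146\,a$.

Let $\mu=\int q\zeta$. Integration by parts gives
$$\int t^2\zeta-1=\int tq\,\zeta=\mu^2+\operatorname{Var}_\zeta q+\int q'\zeta .$$
Finally, $\min(1,\mu^2)\le2\int\min(1,q^2)\zeta+2\operatorname{Var}_\zeta q$. Each term is now bounded by a universal multiple of $a$. ∎

### 6.4 The perturbation and its leave-one-out bound

In proving Lemma 2 we may replace $\kappa$ by $\kappa+\eta|\cdot|$ with $\eta>0$. This preserves (2.2), and the conclusion passes to $\eta=0$ by monotone convergence. We therefore assume $\kappa\ge\eta|\cdot|$. Define
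$$V(y)=\min_v\{\tfrac12|y-v|^2+\kappa(v)\}.$$
Let $p=p(y)$ be the minimizer and let $R=R(y)=y-p$. We use these standard properties of the Moreau envelope:

- $V$ is even and convex, and $|y|^2/2-V(y)$ is convex.
- $\nabla V=R$ is 1-Lipschitz, $R\in\kappa^\circ$, and $\langle R,p\rangle=\kappa(p)$.
- $V(y+v)\le V(y)+\kappa(v)$, and $\eta|y|-\eta^2/2\le V(y)\le|y|^2/2$.

For $S\subset[n]$, define a law $Q_S$ on $\mathbb R^n$ as follows. The subvector $y_S$ is standard Gaussian. Given $y_S$, the other coordinates have density proportional to $e^{-V(y)}$. Write $\mathbb E_S$ for its expectation. This law is symmetric, and the two-sided bound on $V$ shows that it has moments of all orders.

For $i\notin S$, integration by parts in $y_i$ gives
$$\mathbb E_S[y_iR_i\mid y_S]=1,\qquad \mathbb E_S[R_i^2\mid y_S]=\mathbb E_S[\partial_iR_i\mid y_S]\le1.$$
Consequently
$$0\le\mathbb E_S[p_iR_i\mid y_S]\le1,\qquad\mathbb E_S[p_i^2+p_iR_i\mid y_S]=\mathbb E_S[y_i^2\mid y_S]-1.\tag{6.2}$$
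Define
$$\omega_i(S)=\mathbb E_S\min\{1,\ \mathbb E_S[y_i^2\mid y_S]-1\}\in[0,1],\qquad\Omega(S)=\sum_{i\notin S}\omega_i(S).$$
The number $\omega_i(S)$ plays the role of the leverage of a point outside $S$.

**Lemma 10.** *Under (2.2), every $S\subset[n]$ satisfies*
$$\mathbb E_S\kappa(p)\le k+2\Omega(S),\qquad\sum_{i\in S}\omega_i(S\setminus\{i\})\le3C_1\big(k+\Omega(S)\big).$$

**Proof.** Put $\Xi=\mathbb E_S[|p|_S^2+\kappa(p)]$, which is finite. From $\kappa(p)=\langle R,p\rangle$, (6.2) and (2.2),
$$\Xi\le\mathbb E_S\langle y,p\rangle_S+\Omega(S),\qquad2\,\mathbb E_S\langle y,p\rangle_S\le\Xi+k.$$
Therefore $\Xi\le k+2\Omega(S)$ and $\mathbb E_S\langle y,p\rangle_S\le k+\Omega(S)$. This proves the first claim.

Fix $i\in S$ and condition on $y_{S\setminus\{i\}}$. Let $\zeta$ be the conditional density of $y_i$ under $Q_{S\setminus\{i\}}$. It is log-concave by Prékopa's theorem. Also $e^{t^2/2}\zeta(t)$ is an integral of log-convex functions of $t$, so it is log-convex. Thus Lemma 9 applies.

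The laws $Q_S$ and $Q_{S\setminus\{i\}}$ have the same conditional distribution given $y_S$. Differentiating under the integral therefore gives
$$q(t)=\mathbb E_S[p_i\mid y_{S\setminus\{i\}},\,y_i=t].$$
Under $Q_S$, the coordinate $y_i$ is standard Gaussian and independent of $y_{S\setminus\{i\}}$. Lemma 9 and Jensen's inequality yield
$$\omega_i(S\setminus\{i\})\le C_1\mathbb E_S[p_i^2+y_ip_i].$$
Sum over $i\in S$ and use the two bounds from the first paragraph. ∎

### 6.5 An exponential bound for the leverages

Set $\theta=1/(96C_1)$. Let $\pi$ be a uniform permutation of $[n]$, and let $S_j=\{\pi(1),\dots,\pi(j)\}$. In this subsection $j$ ranges over $n-2r,\dots,n-r-1$. Put $\bar\Omega=r^{-1}\sum_j\Omega(S_j)$.

**Lemma 11.** *Under (2.2), $\mathbb Ee^{\bar\Omega/16}\le e^{(k+1)/16}$.*

**Proof.** Let $\ell_j=\omega_{\pi(j+1)}(S_j)\in[0,1]$. It is determined by $\pi(1),\dots,\pi(j+1)$, and it is also determined by $\pi(j+1),\dots,\pi(n)$. Its conditional means in the forward direction sum to
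$$U=\sum_j\mathbb E[\ell_j\mid\pi(1),\dots,\pi(j)]=\sum_j\frac{\Omega(S_j)}{n-j}\ge\frac{\bar\Omega}2 .$$
In the backward direction, use Lemma 10 together with $j+1\ge n/2$ and $\Omega(S_{n-r})\le r$:
$$U'=\sum_j\mathbb E[\ell_j\mid\pi(j+2),\dots,\pi(n)]\le\frac{6C_1}n\sum_j\big(k+\Omega(S_{j+1})\big)\le\frac{k+\bar\Omega+1}{16}.$$

On $[0,1]$ we have $e^{-t}\le1-t/2$ and $e^t\le1+2t$. Successive conditioning in the two directions gives
$$\mathbb Ee^{U/2-\sum_j\ell_j}\le1,\qquad\mathbb Ee^{\sum_j\ell_j-2U'}\le1.$$
By Cauchy–Schwarz, $\mathbb Ee^{U/4-U'}\le1$. The claim follows because $U/4-U'\ge(\bar\Omega-k-1)/16$. ∎

### 6.6 Proof of Lemma 2

First fix $J$ and a set $S$ disjoint from it, and write $\Omega=\Omega(S)$. We show that
$$\mathbb E_\xi e^{2G}\le e^{5(k+\Omega)}.\tag{6.3}$$

*Exceptional coordinates.* Let $I=I(y_S)=\{i\in J:\mathbb E_S[y_i^2\mid y_S]\le2\}$. By (6.2),
$$\mathbb E_S\big[\#(J\setminus I)+|p|_I^2\big]\le\Omega.\tag{6.4}$$

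*The cost of a shift.* Fix $v$ with $N:=|v|_S^2+\kappa(v)<\infty$. Let $v^S$ agree with $v$ on $S$ and vanish elsewhere. Draw $y\sim Q_S$, and let $Q'$ be the law of $y'=y+v-v^S$. Since $y'_S=y_S$, the conditional normalizing constants cancel, and
$$\mathrm{KL}(Q'\|Q_S)=\mathbb E_S[V(y')-V(y)]\le\kappa(v)+\tfrac12|v|_S^2-\langle\mathbb E_SR,v^S\rangle\le N.\tag{6.5}$$
The last step uses $\mathbb E_SR=0$, which holds by symmetry.

*Recovering $v$ from $y'$.* Let $a=a(y')$ minimize $\frac12|y'-a|^2+2\kappa(a)$. With $p$ and $R$ evaluated at $y$, put $e=a-p-v$. Then $y'-a=R-v^S-e$ is a subgradient of $2\kappa$ at $a$. Hence
$$2\kappa(a)+|e|^2\le2\kappa(p+v)+\langle R,e\rangle-\langle v^S,e\rangle .$$
Since $R\in\kappa^\circ$, we have $\langle R,e\rangle\le\kappa(a)+\kappa(p+v)$. It follows that
$$\kappa(a)+\tfrac12|e|^2\le3\kappa(p)+3\kappa(v)+\tfrac12|v|_S^2 .$$
The error $w=v-a=-p-e$ therefore satisfies
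$$|w|_I^2+\kappa(w)\le2|p|_I^2+12\kappa(p)+13N.$$
By (6.4) and Lemma 10,
$$\mathbb E_S[|w|_I^2+\kappa(w)]\le13N+26(k+\Omega).\tag{6.6}$$

*Change of measure.* Let $c=1/80$. The following two quantities depend only on $(\xi,y')$:
$$F_1=\sum_{i\in I}\xi_i\chi_i(a_i)-c|a|^2_{I\cap J_-},$$
$$F_2=\sup_z\Big\{\sum_{i\in I}\xi_i\big(\chi_i(a_i+z_i)-\chi_i(a_i)\big)-c|z|_I^2-c\kappa(z)\Big\}.$$
Take $z=w$ and use $a_i^2\le2v_i^2+2w_i^2$. This gives
$$\sum_{i\in J}\xi_i\chi_i(v_i)\le\#(J\setminus I)+F_1+F_2+2c|v|_{J_-}^2+3c\big(|w|_I^2+\kappa(w)\big).$$
Average over $y$. Apply (6.4), (6.6), and the entropy inequality to $2F_1+2F_2$ with the bound (6.5). The result is
$$\sum_{i\in J}\xi_i\chi_i(v_i)\le N+|v|_{J_-}^2+2(k+\Omega)+\tfrac12\log\int e^{2F_1+2F_2}\,Q_S(dy').$$
The integral does not involve $v$. Since $S$ and $J_-$ are disjoint subsets of $[n]\setminus J_+$, taking the supremum over $v$ gives
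$$e^{2G}\le e^{4(k+\Omega)}\int e^{2F_1+2F_2}\,Q_S(dy').\tag{6.7}$$

*Averaging over the signs.* Fix $y'$, and put $t_i=4\chi_i(a_i)$. Then $|t_i|\le1/20$ and $4ca_i^2\ge5t_i^2$. From $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_\xi e^{4F_1}\le\prod_{i\in I}\tfrac12\big(e^{t_i}+e^{-t_i-5t_i^2}\big)\le1.$$
Let $D_I(x)=\sup_z\{2\langle x,z\rangle_I-|z|_I^2-\kappa(z)\}$. By (b), $\mathbb E_\xi e^{4F_2}\le\mathbb Ee^{D_I(\xi/2)/20}$. Now $\mathbb E[g_i\mid\operatorname{sign}g_i]=\sqrt{2/\pi}\,\operatorname{sign}g_i$ and $\sqrt{2/\pi}>1/2$, so Jensen's inequality lets us replace $\xi/2$ by $g$. Then (a) and (2.2) give $\mathbb E_\xi e^{4F_2}\le e^{k/18}$. Applying Cauchy–Schwarz in (6.7) proves (6.3).

*Averaging over $J$.* Realize $J$ as $[n]\setminus S_{n-r}$. Inequality (6.3) holds with $S=S_j$ for every $j$ in the range of Section 6.5. Averaging its logarithm over $j$ gives $\log\mathbb E_\xi e^{2G}\le5(k+\bar\Omega)$. By Jensen's inequality and Lemma 11,
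$$\mathbb Ee^{G/40}\le\mathbb Ee^{(k+\bar\Omega)/16}\le e^{(2k+1)/16}\le e^{6k/40},$$
where the last step uses $k\ge3$. ∎
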